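\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Proba}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bV}{\bm{V}}
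\newcommand{\tbL}{\widetilde{\bm{L}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Interpolation with distance-power L-ensembles:\\
an oracle inequality and the exponential price of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any power $\beta>0$ of the Euclidean distance, other than an even integer,
defines a determinantal point process that needs no length scale. Tremblay,
Barthelm\'e, Usevich and Amblard introduced these processes as extended
L-ensembles, and suggested that they sample good nodes for spline
interpolation. We prove this for every such $\beta$, on every finite ground set
in $\R^d$ on which the process is defined. For each fixed signal, the mean
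square error of the interpolant is at most $\Lambda(d,\beta)$ times that of the
orthogonal projection on the random eigenvectors of the mixture representation.
The constant depends neither on the ground set nor on the sample size.

For $\beta>2$ we determine the growth of the best constant, up to a logarithm
in the exponent. If $p=\binom{d+\lfloor\beta/2\rfloor}{d}$ is the number of
polynomial features of the ensemble, then
$2^{(1-o(1))p}\le\Lambda(d,\beta)\le d^{O(p)}$ as $d\to\infty$ with $\beta$
fixed.

As an application, we bound the interpolation error under arbitrary measures
of bounded support. Under the uniform measure on a cube, the rate is optimal,
with no logarithmic loss, for all Sobolev smoothness from $0$ to $(d+\beta)/2$.
\end{abstract}

\tableofcontents

\section*{Introduction}

A determinantal point process (DPP) selects a subset $\X$ of a ground set
$\Omega$, and discourages the selected items from resembling one another. A
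common reason for wanting such a subset is that a signal $f:\Omega\to\R$ is
expensive to measure. One then measures $f$ on $\X$ only, and fills in the
other values by interpolation.

For $\Omega\subset\R^d$, Tremblay, Barthelm\'e, Usevich and Amblard \cite{TBUA}
proposed a default family of DPPs. Choose $\beta>0$, not an even integer, and
put $m=\lfloor\beta/2\rfloor$. Let
\begin{equation}\label{eq:kernel}
 \bL=\big[(-1)^{m+1}\norm{x-y}^\beta\big]_{x,y\in\Omega},
 \qquad
 \bV=\big[x^\kappa\big]_{x\in\Omega,\,|\kappa|\le m},
\end{equation}
so that $\bV$ has $p=\binom{d+m}{m}$ columns. Among sets of a given size, $X$
is drawn with probability proportional to
\begin{equation}\label{eq:W}
 W(X)=(-1)^p\det\begin{pmatrix}\bL_X&\bV_{X,:}\\
 (\bV_{X,:})^\top&\bm0\end{pmatrix}.
\end{equation}
The matrix in \eqref{eq:W} is also the one that is inverted to compute the
spline interpolant $I_Xf$. For instance, $d=1$ and $\beta=3$ give the natural
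cubic spline. On these grounds it is argued in \cite[section 5.4]{TBUA} that
$\X$ should be a good design for interpolation, but no error bound is given.

Such a bound does not follow from the usual determinantal identities. The
squared error is quadratic in the inverse matrix, and the likelihood cancels
only one of the two determinants in the denominator. What remains can be large.
For a projection DPP of size $k$, the mean square error of interpolation is
generically $k+1$ times that of projection \cite{EZ,KL}.

We show that for the family \eqref{eq:kernel} the loss does not grow with $k$.
Recall that $\X$ may be sampled by first drawing a random orthogonal projector
$\bM$, spanned by the polynomials and some eigenvectors, and then drawing from
the projection DPP with kernel $\bM$. Computing $\bM f$ requires all the values
of $f$. Nevertheless, for every fixed $f$,
\[
 \E\norm{f-I_\X f}^2\le\Lambda(d,\beta)\;\E\norm{f-\bM f}^2 .
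\]
The only assumption on $\Omega$ is that $\bV$ have full column rank.

The experiments in \cite{TBUA} show that repulsion increases with $\beta$, and
one would like to know what this costs. When $\beta<2$ our bound on
$\Lambda(d,\beta)$ is polynomial in $d$. When $\beta>2$, the case $k=p$, which
is a projection DPP, suggests a constant of order $p$. We prove that the best
constant is far larger. For $d\ge2$,
\[
 2^{1+\binom{d+m-2}{m}}\ \le\ \Lambda(d,\beta)\ \le\ (2d)^{C\binom{d+m}{m}},
\]
where $C$ depends only on $\beta$. The ratio of the two binomial coefficients
tends to $1$ as $d\to\infty$.

The closest earlier work is that of Fanuel, Schreurs and Suykens \cite{FSS},
who computed the mean of the interpolant under an extended L-ensemble and found
a smoothing spline. For positive definite kernels, Belhadji, Bardenet and
Chainais \cite{BBC20} bounded the error in the kernel norm and raised the
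question of stability. For $f$ in the native space and eigenvalues of order
$i^{-a}$, they later obtained a mean square error of order $k^{-a^2/(a+1)}$
\cite{BBC23}, whereas the optimal order is $k^{-a}$; see also the survey
\cite{KU}. Nodes chosen by randomly pivoted Cholesky reach $k^{-a}$ up to
logarithms, in the stronger worst-case sense \cite{Fang}. Constant-factor
guarantees for arbitrary signals are known for oversampled weighted least
squares with dedicated samplers \cite{CD}. The deterministic stability theory
of splines, as in \cite{HNW}, assumes quasi-uniform nodes, which a DPP does not
guarantee.

\subsection*{Structure of the paper}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} states the
main results and reduces the oracle inequality to a property of saddle-point
matrices. That property is proved in section~\ref{sec:upper}, with one analytic
lemma deferred to the appendix. Section~\ref{sec:lower} constructs the ground
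sets that give the lower bound. Section~\ref{sec:rates} applies the results to
continuous measures, and section~\ref{sec:conclusion} lists what is left open.

\section{Definitions and background}\label{sec:background}

\subsection{Extended L-ensembles and interpolation}

Let $|\Omega|=n$. We call $(\bL;\bV)$ a \emph{strict pair} if $\bL$ is
symmetric, $\bV\in\R^{n\times p}$ has rank $p$, and $\nu^\top\bL\nu>0$ for
every $\nu\ne0$ with $\bV^\top\nu=0$. A set $X$ is \emph{unisolvent} if
$\bV_{X,:}$ has rank $p$. The weight \eqref{eq:W} is positive on unisolvent
sets and zero on the others. We write $\X\sim|DPP|_k(\bL;\bV)$ for the law
proportional to $W$ on sets of size $k$, where $p\le k\le n$. For $\gamma>0$,
the law $DPP(\gamma\bL;\bV)$ is proportional to $\gamma^{|X|}W(X)$ on all sets.

Let $\bQ$ be an orthonormal basis for the span of $\bV$, and
$\tbL=(\bI-\bQ\bQ^\top)\bL(\bI-\bQ\bQ^\top)$. Its nonzero eigenvalues are
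$\lambda_1\ge\dots\ge\lambda_{n-p}>0$, with orthonormal eigenvectors $u_i$.
Write $e_j$ for the elementary symmetric polynomials. By
\cite[corollary 3.4]{TBUA},
\begin{equation}\label{eq:Z}
 Z_k:=\sum_{|X|=k}W(X)=\det(\bV^\top\bV)\,e_{k-p}(\lambda).
\end{equation}
The mixture representation \cite[corollaries 3.2 and 3.3]{TBUA} draws a set of
indices $\Y$, forms
\[
 \bM=\bQ\bQ^\top+\sum_{i\in\Y}u_iu_i^\top ,
\]
and draws $\X$ from the projection DPP with kernel $\bM$. Here
$\Proba(\Y=Y)\propto\prod_{i\in Y}\gamma\lambda_i$. In the fixed-size case,
$\Y$ is conditioned to have size $k-p$.

For unisolvent $X$, the interpolant is the unique vector
$I_Xf=\bL_{:,X}c+\bV c'$ that equals $f$ on $X$ and has
$(\bV_{X,:})^\top c=0$. Thus $c=\bA_Xf_X$, where $\bA_X$ is the upper-left
block of the inverse of the matrix in \eqref{eq:W}. If the columns of $\bB$ are
a basis for $\ker(\bV_{X,:})^\top$, then
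\begin{equation}\label{eq:A}
 \bA_X=\bB(\bB^\top\bL_X\bB)^{-1}\bB^\top,\qquad
 |f|_X^2:=f_X^\top\bA_Xf_X
 =\max_{0\neq\nu\in\ker(\bV_{X,:})^\top}
  \frac{(\nu^\top f_X)^2}{\nu^\top\bL_X\nu}.
\end{equation}
We use \eqref{eq:A} as a definition when $X$ is not unisolvent. If the kernel
is trivial, both quantities are zero.

\subsection{Two matrix lemmas}

The first lemma is the classical leave-one-out formula \cite{Rippa}. We write
$\delta_y$ for the indicator of $y$.

\begin{lemma}\label{lem:loo}
Let $X$ be unisolvent and $y\in X$. Then
$(\bA_X)_{yy}=W(X\setminus y)/W(X)$. If this number is positive, then
\[
 f(y)-I_{X\setminus y}f(y)=(\bA_Xf_X)_y/(\bA_X)_{yy}.
\]
\end{lemma}
\begin{proof}
The first claim is Cramer's rule. Let $t$ be the right-hand side of the second.
The interpolant of $f-t\delta_y$ on $X$ has coefficient $c_y=0$, so it equals
$I_{X\setminus y}f$. Its value at $y$ is $f(y)-t$.
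\end{proof}

\begin{definition}
For $\bA\succeq0$, let $\Lambda(\bA)$ be the least $\Lambda\ge0$ such that
$\bA\preceq\Lambda\diag(\bA)$.
\end{definition}

\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item[(i)] $\Lambda(\bA)$ is the least constant such that, for all $f$,
\[
 \sum_{y:\,\bA_{yy}>0}(\bA f)_y^2/\bA_{yy}\le\Lambda\, f^\top\bA f .
\]
\item[(ii)] If $0\preceq\bA_0\preceq\bA_1$ and $\rank(\bA_1-\bA_0)\le r$, with
$r\ge1$, then $\Lambda(\bA_0)\le4r\Lambda(\bA_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Discard the zero rows and let $\bD=\diag(\bA)$. Both constants equal
$\norm{\bD^{-1/2}\bA^{1/2}}^2$.

(ii) We may assume that $\diag(\bA_1)=\bI$. With $\Lambda=\Lambda(\bA_1)$, we
have $\Tr(\bA_1-\bA_0)\le r\Lambda$. Hence $J=\{y:(\bA_0)_{yy}<1/2\}$ has at
most $2r\Lambda$ elements. For $f$ supported in $J$, Cauchy--Schwarz gives
$f^\top\bA_0f\le2r\Lambda f^\top\diag(\bA_0)f$. For $f$ supported outside $J$,
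we have $f^\top\bA_0f\le\Lambda\norm f^2\le2\Lambda f^\top\diag(\bA_0)f$.
Splitting a general $f$ into two such parts costs a factor $2$.
\end{proof}

\subsection{Powers of the distance and their native space}

Write
\[
 \alpha=\beta/2=m+\theta,\quad 0<\theta<1,\qquad s=(d+\beta)/2,
\]
and let $\cP$ be the polynomials of degree at most $m$ on $\R^d$. Except in
section~\ref{sec:lower}, $C$ denotes constants depending only on $\beta$. We
write
\[
 a\lesssim b\quad\text{for}\quad a\le(2d)^Cb .
\]
For example, $p\lesssim1$. The material below is classical
\cite{Duchon,Wendland}. We give it in a form that shows the dependence on $d$.

Let $G_t(x,y)=e^{-t\norm{x-y}^2}$. Its spectral density $\varphi_t$ is that of
the normal law $N(0,2t\bI)$. Put $c_\alpha=1/|\Gamma(-\alpha)|$ and
\begin{equation}\label{eq:w}
 w(\xi)=c_\alpha\int_0^\infty t^{-1-\alpha}\varphi_t(\xi)\dd t
 =\frac{a_d}{|\mathbb S^{d-1}|}\norm\xi^{-d-\beta}.
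\end{equation}
Integrating over $\norm\xi>1$ gives $a_d=2c_\alpha\E(2\norm Z^2)^\alpha$, with
$Z$ standard normal. In particular $a_d\ge1/C$. If $\nu$ is finitely supported
and annihilates $\cP$, then
\begin{equation}\label{eq:spectral}
 \nu^\top\bL\nu=c_\alpha\int_0^\infty t^{-1-\alpha}\,\nu^\top G_t\nu\dd t
 =\int\Big|\sum_x\nu_xe^{i\xi\cdot x}\Big|^2w(\xi)\dd\xi .
\end{equation}
So \eqref{eq:kernel} is a strict pair whenever $\Omega$ is unisolvent.

Let $J$ take a function of $x$ to its Taylor polynomial of degree $m$ at the
origin. The \emph{native space} is $\cN=\cP\oplus\cN_0$, where $\cN_0$ consists
of the real functions
\[
 F(x)=\int\big((1-J)e^{i\xi\cdot x}\big)\,h(\xi)\,w(\xi)\dd\xi,
 \qquad h\in L^2(w).
\]
Its seminorm $|P+F|=\norm h_{L^2(w)}$ is invariant under translations, and
$|F(r\,\cdot)|=r^\alpha|F|$. The space $\cN$ contains the Sobolev space
$H^s(\R^d)$, on which $|F|^2=\int|\hat F|^2/w$ for
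$F=\int e^{i\xi\cdot x}\hat F(\xi)\dd\xi$. By \eqref{eq:A},
\eqref{eq:spectral} and duality,
\begin{equation}\label{eq:trace}
 |f|_X=\min\{|F|:\ F\in\cN,\ F=f\text{ on }X\}.
\end{equation}
Functions in $\cN$ are of class $C^m$. For $|\kappa|=m$, Cauchy--Schwarz and
\eqref{eq:w} give
\begin{equation}\label{eq:holder}
 |\partial^\kappa F(x)-\partial^\kappa F(y)|^2
 \le C|F|^2\int_0^\infty t^{m-1-\alpha}\min(1,t\norm{x-y}^2)\dd t
 \le C|F|^2\norm{x-y}^{2\theta}.
\end{equation}

\section{An oracle inequality for interpolation}\label{sec:main}

\subsection{Main results}

\begin{definition}
For the kernel \eqref{eq:kernel}, let
$\Lambda(d,\beta)=\sup_X\Lambda(\bA_X)$, where $X$ ranges over the finite
unisolvent subsets of $\R^d$.
\end{definition}

\begin{theorem}\label{thm:oracle}
Let $\beta>0$, $\beta\notin2\mathbb N$, and let $\Omega\subset\R^d$ be finite
and unisolvent. With the pair \eqref{eq:kernel}, let $\X\sim|DPP|_k(\bL;\bV)$
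or $\X\sim DPP(\gamma\bL;\bV)$. Then, for every $f\in\R^\Omega$,
\begin{equation}\label{eq:oracle}
 \E\norm{f-I_\X f}^2\le\Lambda(d,\beta)\;\E\norm{f-\bM f}^2 .
\end{equation}
No smaller constant is valid for all $\Omega$, $k$ and $f$.
\end{theorem}

The next two theorems show that the constant is finite, and estimate its size.

\begin{theorem}\label{thm:upper}
For every $\beta>0$, $\beta\notin2\mathbb N$, there is $C=C(\beta)$ such that
$\Lambda(d,\beta)\le(2d)^{Cp}$ for all $d\ge1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\beta>2$, $\beta\notin2\mathbb N$, $d\ge2$ and $q=\binom{d+m-2}{m}$. For
every $\Lambda<2^{q+1}$ there are $\Omega$, $k$ and $f$ such that
$\X\sim|DPP|_k(\bL;\bV)$ satisfies
\[
 \E\norm{f-I_\X f}^2>\Lambda\norm f^2 .
\]
In particular $\Lambda(d,\beta)\ge2^{q+1}$.
\end{theorem}

They are proved in sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{example}
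For the cubic kernel $\norm{x-y}^3$ and $d\ge2$, we obtain
$2^d\le\Lambda(d,3)\le(2d)^{Cd}$.
\end{example}

\begin{remark}
In the varying-size case,
\[
 \E\norm{f-\bM f}^2=\sum_i\frac{(u_i^\top f)^2}{1+\gamma\lambda_i}
 =\min_{g\in\R^\Omega}\big\{\norm{f-g}^2+\gamma^{-1}|g|_\Omega^2\big\}.
\]
So \eqref{eq:oracle} compares interpolation on the sample with the penalised
error of the smoothing spline fitted to all the data. It also gives
$\E\norm{I_\X f}^2\le(1+\sqrt{\Lambda(d,\beta)})^2\norm f^2$. A perturbation of
the data that is independent of $\X$ is therefore amplified by a bounded factor
in mean square.
\end{remark}

\subsection{Reduction to a deterministic inequality}

Both sides of \eqref{eq:oracle} can be written as sums over sets with one more
point.

\begin{proposition}\label{prop:identities}
Let $(\bL;\bV)$ be any strict pair, $p\le k<n$, and $\X\sim|DPP|_k(\bL;\bV)$.
With sums over the unisolvent sets $X$ of size $k+1$,
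\begin{align}
 Z_k\,\E\norm{f-I_\X f}^2&=\sum_XW(X)\sum_{y:\,(\bA_X)_{yy}>0}
 \frac{(\bA_Xf_X)_y^2}{(\bA_X)_{yy}},\label{eq:id1}\\
 Z_k\,\E\norm{f-\bM f}^2&=\sum_XW(X)\,f_X^\top\bA_Xf_X.\label{eq:id2}
\end{align}
\end{proposition}
\begin{proof}
The left-hand side of \eqref{eq:id1} is the sum of $W(X')(f(y)-I_{X'}f(y))^2$
over unisolvent $X'$ of size $k$ and $y\notin X'$. Put $X=X'\cup\{y\}$ and
apply lemma~\ref{lem:loo}.

For \eqref{eq:id2}, whose varying-size form is in \cite{FSS}, replace $\bL$ by
$\bL+tff^\top$ with $t>0$. By the matrix determinant lemma, $W(X)$ is
multiplied by $1+tf_X^\top\bA_Xf_X$. In the basis $(u_i)$, the principal minor
of $\tbL$ indexed by $Y$ is multiplied by
$1+t\sum_{i\in Y}(u_i^\top f)^2/\lambda_i$. Compare the coefficients of $t$ in
formula \eqref{eq:Z} for $Z_{k+1}$. The right-hand side of \eqref{eq:id2} is
found to be
\[
 \det(\bV^\top\bV)\sum_i(u_i^\top f)^2\,e_{k-p}\big((\lambda_j)_{j\ne i}\big)
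 =Z_k\sum_i(u_i^\top f)^2\,\Proba(i\notin\Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:oracle}]
For $k<n$, compare \eqref{eq:id1} and \eqref{eq:id2} term by term with
lemma~\ref{lem:matrix}(i). For $k=n$ both errors vanish. The varying-size case
follows by conditioning on $|\X|=p+|\Y|$. When $k=n-1$, both sums reduce to the
term $X=\Omega$, so the best constant in that case is $\Lambda(\bA_\Omega)$.
\end{proof}

\begin{remark}
The reduction applies to any kernel, but the supremum need not be finite. Take
the Gaussian kernel on $n$ points of a line, and contract them towards one
point. Then $\bA_X/\Tr\bA_X$ tends to the projector on the vector of
divided-difference weights (see \cite{BU}). This vector has no zero entry, so
$\Lambda(\bA_X)\to n$. The Gaussian L-ensemble therefore satisfies no uniform
inequality like \eqref{eq:oracle}, even for $d=1$.
\end{remark}

\section{Bounding the constant: local norms, gluing, induction}
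\label{sec:upper}

By \eqref{eq:trace}, we must extend arbitrary data $f$ at a cost comparable to
$\sum_yf(y)^2|\delta_y|_X^2$. When $\beta>2$, it is not enough to put a small
bump at each point. The cheapest extension of $\delta_y$ may follow a large
polynomial that nearly vanishes on many other points. We count such polynomial
directions, and use induction on their number.

Induction combined with a stopping-time decomposition is the scheme of
Fefferman's work on Whitney's extension problem \cite{Fef,FIL}. For that
problem, constants exponential in a power of the dimension of the jet space are
obtained in \cite{CFI}. Here we allow a few exceptional points, and we glue by
averaging over translations. Each of the $p$ steps then loses only a power of
$d$.

\subsection{Local norms}

For a closed ball $B=B(x,r)$, define a Hilbert norm on $\cN$ by
\[
 |F|_B^2=|F|_{x,r}^2=|F|^2+[F]_{x,r}^2,\qquad
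 [F]_{x,r}^2=\sum_{|\kappa|\le m}r^{2|\kappa|-\beta}\,(\partial^\kappa F(x))^2 .
\]

\begin{lemma}\label{lem:balls}
There is a number $b$, with $1\le b\lesssim1$, such that
\begin{equation}\label{eq:move}
 |F|_{x,r}\le b\,|F|_{x',r}\qquad\text{whenever }\norm{x-x'}\le20r .
\end{equation}
Moreover, for $r'\le r$,
\begin{equation}\label{eq:shrink}
 |F|_{x,r}\le|F|_{x,r'}\le(r/r')^\alpha|F|_{x,r},
 \qquad |F|_{x,r}\le|F|+(r'/r)^\theta|F|_{x,r'} .
\end{equation}
\end{lemma}
\begin{proof}
Expand $\partial^\kappa F(x)$ about $x'$ to order $m-|\kappa|$. There are at
most $p$ terms, and by \eqref{eq:holder} the remainder is
$\lesssim|F|r^{\alpha-|\kappa|}$. This gives \eqref{eq:move}. The bounds
\eqref{eq:shrink} hold because $\theta\le\alpha-|\kappa|\le\alpha$.
\end{proof}

For a finite set $Y\subset B$, put $|f|_{Y,B}=\min\{|F|_B:F=f\text{ on }Y\}$.
We call the matrix of the quadratic form $|f|_{Y,B}^2$ the \emph{trace matrix}
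of $|\cdot|_B$ on $Y$, and use the same name for other seminorms.

\begin{remark}\label{rem:rank}
Start from $|\cdot|_B^2$, or from $|\cdot|^2$ with $Y$ unisolvent, and add a
term $[\,\cdot\,]_{x,r}^2$. The trace matrix increases by a positive
semi-definite matrix of rank at most $p$. Indeed, the minimal extension for the
first seminorm is linear in $f$. The two forms agree whenever the $p$
derivatives of this extension at $x$ vanish.
\end{remark}

\subsection{Gluing}

The first lemma glues functions at one scale, and the second across scales.

\begin{lemma}\label{lem:glue}
There are smooth functions $\psi$ and $\chi$ on $\R^d$, with $\psi$ supported
in the unit ball, $\int\psi^2=1$, and $\chi\ge e^{-2}$ on the unit ball, that
have the following property. If $(F_z)_{z\in\R^d}$ is a measurable family in
$\cN$ with $\int|F_z|_{z,r}^2\dd z<\infty$, then
\[
 F(x)=r^{-d}\int(\psi\chi)\Big(\frac{x-z}r\Big)F_z(x)\dd z
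\]
belongs to $H^s(\R^d)$, and $|F|^2\lesssim r^{-d}\int|F_z|_{z,r}^2\dd z$.
\end{lemma}
\begin{proof}
See appendix~\ref{app:glue}.
\end{proof}

\begin{lemma}\label{lem:overlap}
If no point lies in the supports of more than two of
$F_1,\dots,F_N\in H^s(\R^d)$, then $|\sum_iF_i|^2\le4\sum_i|F_i|^2$.
\end{lemma}
\begin{proof}
Let $l=\lfloor s\rfloor$. Up to a constant factor, $|F|^2$ equals
$\int\norm{\nabla^lF}^2$ if $s=l$, and
\[
 \iint\frac{\norm{\nabla^lF(x)-\nabla^lF(y)}^2}{\norm{x-y}^{d+2(s-l)}}\dd x\dd y
\]
otherwise. At most four of the $F_i$ contribute to the integrand at any point.
Apply Cauchy--Schwarz there.
\end{proof}

\subsection{The induction}

Set $\varepsilon=1/(6b^2)$ and $\tau=\varepsilon^{1/\theta}$. Both are at most
$1/6$, and their inverses are $\lesssim1$.

\begin{definition}
Let $Y$ be a finite subset of a ball $B$. The pair $(Y,B)$ \emph{has level $j$}
if there are a set $S\subseteq Y$ with $|S|\le j$ and a subspace
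$\cE\subset\cN$ of dimension $j$, such that every $g\in\cE$ vanishes on
$Y\setminus S$ and satisfies
\begin{equation}\label{eq:flat}
 |g|\le\varepsilon|g|_B .
\end{equation}
Let $\Lambda_j\in[1,\infty]$ be the least number such that, for all pairs of
level $j$ and all $f$,
\begin{equation}\label{eq:local}
 |f|_{Y,B}^2\le\Lambda_j\sum_{y\in Y}f(y)^2|\delta_y|_{Y,B}^2 .
\end{equation}
\end{definition}

Condition \eqref{eq:flat} says that $g$ is close to a polynomial on $B$. Every
pair has level $0$. No pair has level $p+1$, because a space of that dimension
contains a nonzero $g$ whose derivatives up to order $m$ vanish at the centre,
and then $|g|=|g|_B>0$. Thus $\Lambda_{p+1}=1$.

\begin{proposition}\label{prop:step}
For $0\le j\le p$, $\Lambda_j\lesssim\Lambda_{j+1}$.
\end{proposition}
\begin{proof}
Assume that $\Lambda_{j+1}<\infty$. Let $(Y,B)$ have level $j$, with $S$ and
$\cE$ as above. By translation and scaling we may take $B=B(0,1)$. If $Y=S$,
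Cauchy--Schwarz gives \eqref{eq:local} with constant $p$. So we assume that
$Y\ne S$.

\emph{Step 1: a stopping radius for each point.}
For $y\in Y\setminus S$, let $\ell_y$ be the minimal extension of
$\delta_y/|\delta_y|_{Y,B}$, so that $|\ell_y|_B=1$. Consider
\[
 D_y(r)=\min_{g\in\cE}|\ell_y-g|_{y,r}.
\]
This function is continuous by \eqref{eq:shrink}, and
$D_y(1)\le b<1/\varepsilon$ by \eqref{eq:move}. Since $\cE$ vanishes at $y$, we
have $D_y(r)\ge r^{-\alpha}\ell_y(y)$, which is unbounded as $r\to0$. Choose
$r_y\in(0,1)$ with $D_y(r_y)=1/\varepsilon$, and let $g_y$ attain the minimum.

The space $\cE_y=\cE+\R\ell_y$ has dimension $j+1$, and vanishes on
$Y\setminus(S\cup\{y\})$. We claim that
\begin{equation}\label{eq:newflat}
 |h|\le3b\varepsilon\,|h|_{y,r_y}\qquad(h\in\cE_y).
\end{equation}
Lemma~\ref{lem:balls} gives $|h|_B\le b|h|_{y,r_y}$, so for $h\in\cE$ the claim
follows from \eqref{eq:flat}. Otherwise we may take $h=\ell_y-g$ with
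$g\in\cE$. Then $t:=|h|_{y,r_y}\ge1/\varepsilon$, and
\[
 |h|\le1+\varepsilon|g|_B\le1+\varepsilon(1+bt)\le3b\varepsilon t .
\]
This proves \eqref{eq:newflat}.

Now let $B'=B(z,r')$, with $\norm{z-y}\le20r_y$ and $r'\le\tau r_y$. By
\eqref{eq:newflat} and lemma~\ref{lem:balls}, every $h\in\cE_y$ satisfies
\[
 |h|\le3b^2\varepsilon\big(|h|+\tau^\theta|h|_{B'}\big)
 =\tfrac12|h|+\tfrac12\varepsilon|h|_{B'} .
\]
Hence $(Y\cap B',B')$ has level $j+1$.

\emph{Step 2: regularising the radii.}
Define
\[
 \rho(x)=\max_{y\in Y\setminus S}\big(r_y-\tfrac1{10}\norm{x-y}\big).
\]
This function is $\frac1{10}$-Lipschitz, and $r_y\le\rho(y)\le1$. For
$y\in Y\setminus S$, let $\hat r_y$ be the power of two in
$(\tau\rho(y)/2,\tau\rho(y)]$. Let $\mathcal B_y$ be the family of balls of
radius $\hat r_y$ that contain $y$.

If $y'$ attains the maximum defining $\rho(y)$, then $\norm{y-y'}\le10r_{y'}$
and $\hat r_y\le\tau r_{y'}$. By step 1 applied to $y'$, the pair
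$(Y\cap B',B')$ has level $j+1$ for every $B'\in\mathcal B_y$.

If $x\in\R^d$ and $\norm{x-y}\le2\hat r_y$, then
$|\rho(x)-\rho(y)|\le\rho(y)/5$. Therefore
\begin{equation}\label{eq:comparable}
 r(x)/3<\hat r_y\le r(x),\qquad\text{where }r(x)=\tfrac54\tau\rho(x).
\end{equation}

\emph{Step 3: gluing the local solutions.}
Put $a_y=\sup_{B'\in\mathcal B_y}|\delta_y|_{Y\cap B',B'}$. We claim that any
$f\in\R^Y$ that vanishes on $S$ has an extension $F$ with
\begin{equation}\label{eq:glued}
 \operatorname{supp}F\subseteq\bigcup_{f(y)\ne0}B(y,2\hat r_y),
 \qquad |F|^2\lesssim\Lambda_{j+1}\sum_yf(y)^2a_y^2 .
\end{equation}
For each power of two $r$, let $f_r$ equal $f$ where $\hat r_y=r$, and zero
elsewhere. For $z\in\R^d$, let $F_{r,z}$ be the extension of least norm
$|\cdot|_{z,r}$ of the data
\[
 y\mapsto f_r(y)\,\frac\psi\chi\Big(\frac{y-z}r\Big),\qquad y\in Y\cap B(z,r).
\]
This family is continuous in $z$ on each of the finitely many Borel sets where
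$Y\cap B(z,r)$ is constant. If the data are nonzero, then $B(z,r)$ belongs to
some $\mathcal B_y$. By step 2,
\[
 |F_{r,z}|_{z,r}^2\le e^4\Lambda_{j+1}\sum_yf_r(y)^2\,
 \psi\Big(\frac{y-z}r\Big)^2a_y^2 .
\]
Let $F_r$ be the function given by lemma~\ref{lem:glue}. Since $\int\psi^2=1$,
it equals $f_r$ on all of $Y$, and
$|F_r|^2\lesssim\Lambda_{j+1}\sum_yf_r(y)^2a_y^2$. It is supported within
distance $2r$ of the support of $f_r$. By \eqref{eq:comparable}, a point lies
in the supports of at most two of the $F_r$. Lemma~\ref{lem:overlap} shows that
$F=\sum_rF_r$ satisfies \eqref{eq:glued}.

This $F$ vanishes outside $B(0,3)$. Applying \eqref{eq:move} with
$\norm{x'}=4$, we also get
\begin{equation}\label{eq:pinned}
 |F|_B\le b|F| .
\end{equation}

\emph{Step 4: points far from $S$.}
Let $Y_{\rm far}$ be the set of $y\in Y\setminus S$ with
$\dist(y,S)>2\hat r_y$. For such $y$, a ball $B'\in\mathcal B_y$ does not meet
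$S$. Hence $\ell_y-g_y$ equals $\delta_y/|\delta_y|_{Y,B}$ on $Y\cap B'$. Since
$\hat r_y\ge\tau r_y/2$, lemma~\ref{lem:balls} gives
\[
 |\ell_y-g_y|_{B'}\le b(2/\tau)^\alpha|\ell_y-g_y|_{y,r_y}
 =b(2/\tau)^\alpha/\varepsilon\lesssim1 .
\]
Thus $a_y\lesssim|\delta_y|_{Y,B}$. By \eqref{eq:glued} and \eqref{eq:pinned},
every $f$ supported in $Y_{\rm far}$ satisfies
\begin{equation}\label{eq:piece}
 |f|_{Y,B}^2\lesssim\Lambda_{j+1}\sum_yf(y)^2|\delta_y|_{Y,B}^2 .
\end{equation}

\emph{Step 5: points near $S$.}
Partition the rest of $Y\setminus S$ into sets $Y_x$, $x\in S$, such that
$\norm{x-y}\le2\hat r_y$ for $y\in Y_x$. Fix a nonempty $Y_x$, and put
$|F|_*^2=|F|_B^2+[F]_{x,r(x)}^2$. Take the trace matrices of $|\cdot|_B$ and
$|\cdot|_*$ on $Y$, and let $\bA_0$ and $\bA_1$ be their principal submatrices
indexed by $Y_x$.

For $y\in Y_x$ and $B'\in\mathcal B_y$, lemma~\ref{lem:balls} and
\eqref{eq:comparable} give $|F|_{B'}\le3^\alpha b|F|_*$ for all $F$. Hence
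$a_y^2\lesssim(\bA_1)_{yy}$. If $f$ is supported in $Y_x$, its extension in
\eqref{eq:glued} vanishes outside $B(x,4r(x))$. By \eqref{eq:move} and
\eqref{eq:pinned}, this extension has $|F|_*\lesssim|F|$. It follows that
$\Lambda(\bA_1)\lesssim\Lambda_{j+1}$. By remark~\ref{rem:rank} and
lemma~\ref{lem:matrix}(ii), $\Lambda(\bA_0)\le4p\Lambda(\bA_1)$. So
\eqref{eq:piece} also holds for $f$ supported in $Y_x$.

Finally, split a general $f$ into its restrictions to $Y_{\rm far}$, to the
sets $Y_x$, and to the single points of $S$. There are at most $2p+1$ pieces,
and each satisfies \eqref{eq:piece}. By Cauchy--Schwarz, so does $f$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:upper}]
The exponent $C$ implicit in proposition~\ref{prop:step} does not depend on
$j$. Hence $\Lambda_0\le(2d)^{C(p+1)}$. Let $X$ be unisolvent, and let $B$ be a
ball containing it. The trace matrix $\bA_1$ of $|\cdot|_B$ on $X$ has
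$\Lambda(\bA_1)\le\Lambda_0$. By \eqref{eq:trace}, remark~\ref{rem:rank} and
lemma~\ref{lem:matrix}(ii), $\Lambda(\bA_X)\le4p\Lambda_0$.
\end{proof}

\section{Ground sets that force exponential growth}\label{sec:lower}

We construct a set $Y$ of at least $2^{q+1}$ points on which $\bA_Y$ is almost
of rank one. It consists of $2^q$ tiny clusters, placed along a line like the
leaves of a binary tree. Each cluster measures one derivative of order $m$.
Exponentially large obstructions of this kind are familiar from Whitney's
problem. The finiteness number of $C^{1,\omega}(\R^d)$ is $3\cdot2^{d-1}$
\cite{BS}, and the factor $2^q$ occurs in the value conjectured for higher
orders in \cite{Shv}. In this section $m\ge1$, $d\ge2$, and constants may
depend on $d$.

\subsection{Clusters that measure a prescribed derivative}

Let $\cQ_l$ be the polynomials of degree at most $l$ on $\R^{d-1}$, and
$N=\dim\cQ_{m-1}\ge1$. Choose generic points $x_0,\dots,x_N$, so that any $N$
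of them are unisolvent for $\cQ_{m-1}$ and the $N+1$ evaluations are
independent on $\cQ_m$. Up to scale, there is a unique nonzero vector $a$ such
that
\[
 \Phi_1(P)=\sum_ia_iP(x_i)
\]
vanishes on $\cQ_{m-1}$. No $a_i$ is zero, and $\Phi_1\ne0$ on $\cQ_m$.

The functionals on $\cQ_m$ that vanish on $\cQ_{m-1}$ form a space of dimension
$q$. Complete $\Phi_1$ to a basis $\Phi_1,\dots,\Phi_q$ of it. Let
$P_1,\dots,P_q$ be the dual basis of homogeneous polynomials of degree $m$.

\begin{lemma}\label{lem:cluster}
Every functional $\Phi$ on $\cQ_m$ that is close enough to $\Phi_1$ has the
form $P\mapsto\sum_ia_i'P(x_i')$, where $(a',x')\to(a,x)$ as $\Phi\to\Phi_1$.
\end{lemma}
\begin{proof}
It suffices to show that the map $(a',x')\mapsto\Phi$ has a surjective
differential at $(a,x)$. Suppose that $P\in\cQ_m$ is annihilated by its range.
Then $P(x_i)=0$ and $a_i\nabla P(x_i)=0$ for all $i$. The partial derivatives
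of $P$ lie in $\cQ_{m-1}$ and vanish on a unisolvent set. So $P$ is constant,
and hence zero.
\end{proof}

\subsection{The construction}

Let $\eta\le1/10$ and $h$ be small positive numbers, and $r_j=\eta^{1-j}$. For
$\sigma\in\{-1,1\}^q$, put
\[
 t_\sigma=\sum_{j=1}^q\sigma_jr_j,\qquad
 \Phi_\sigma=\sum_{j=1}^qr_j^{-\theta}\sigma_1\cdots\sigma_{j-1}\,\Phi_j .
\]
As $\eta\to0$, $\Phi_\sigma\to\Phi_1$. Let $(a^\sigma,x^\sigma)$ represent
$\Phi_\sigma$ as in lemma~\ref{lem:cluster}. In $\R^d=\R\times\R^{d-1}$, let
$Y$ consist of the $(N+1)2^q$ points $(t_\sigma,hx_i^\sigma)$. Define
$\Delta_\sigma$ and $\nu\in\R^Y$ by
\[
 \Delta_\sigma f=h^{-m}\sum_ia_i^\sigma f(t_\sigma,hx_i^\sigma),\qquad
 \nu^\top f=2^{-q}\sum_\sigma\sigma_1\cdots\sigma_q\,\Delta_\sigma f .
\]

\begin{lemma}\label{lem:rankone}
\begin{enumerate}
\item[(i)] $|\nu^\top f|\le C|f|_Y$ for all $f$.
\item[(ii)] If $\nu^\top f=0$ and $\norm f\le h^m$, then
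$|f|_Y\le C\eta^\theta+C_\eta h$.
\end{enumerate}
Here $C$ does not depend on $\eta$ or $h$, and $C_\eta$ does not depend on $h$.
\end{lemma}
\begin{proof}
(i) Let $F\in\cN$ extend $f$. Let $g_j(t)$ be the value of $\Phi_j$ on the
Taylor polynomial of degree $m$ of $F(t,\cdot)$ at $0$. This is a fixed
combination of derivatives of order $m$, so \eqref{eq:holder} gives
$|g_j(t)-g_j(t')|\le C|F|\,|t-t'|^\theta$. By Taylor's formula,
\[
 \nu^\top f=\sum_{j=1}^qr_j^{-\theta}\,2^{-q}\sum_\sigma
 \sigma_j\cdots\sigma_q\,g_j(t_\sigma)+O(h^\theta|F|).
\]
In the $j$-th term, pair the sign vectors that differ only in $\sigma_j$. Their
positions differ by $2r_j$, so the term is at most $C|F|$. Conclude with
\eqref{eq:trace}.

(ii) Write $\sigma_U=\prod_{i\in U}\sigma_i$. Then
$\Delta_\sigma f=\sum_Uc_U\sigma_U$ with $|c_U|\le C$. Since $\nu^\top f=0$,
the sum runs over the proper subsets $U$ of $\{1,\dots,q\}$. For each of these
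we construct $F_U\in\cN$ with
\begin{equation}\label{eq:FU}
 \Delta_\sigma F_U=\sigma_U\text{ for all }\sigma,\qquad
 |F_U|\le C\eta^\theta,\qquad \max_{y\in Y}|F_U(y)|\le C_\eta h^m .
\end{equation}
Let $j$ be the least index outside $U$, and $U'=\{i\in U:i>j\}$. If $j=q$, take
the polynomial $F_U=r_q^\theta P_q(x)$, whose seminorm is zero.

If $j<q$, let $\phi$ be smooth, equal to $1$ on $B(0,1/4)$, and supported in
$B(0,1/2)$. Take
\[
 F_U(t,x)=r_j^\theta P_j(x)\sum_{\sigma_{j+1},\dots,\sigma_q}\sigma_{U'}\,
 \phi\bigg(\frac{t-\sum_{i>j}\sigma_ir_i}{r_{j+1}},\frac x{r_{j+1}}\bigg).
\]
The centres of these bumps are at least $r_{j+1}$ apart. For small $h$, the
cluster $\sigma$ is within $r_{j+1}/4$ of the centre with the same signs. On
that cluster $F_U=r_j^\theta\sigma_{U'}P_j$, and therefore
$\Delta_\sigma F_U=r_j^\theta\sigma_{U'}\Phi_\sigma(P_j)=\sigma_U$. By
homogeneity, $|F_U|\le Cr_j^\theta r_{j+1}^{m-\alpha}=C\eta^\theta$. This
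proves \eqref{eq:FU}.

The remainder $f'=f-\sum_Uc_UF_U$ has $\Delta_\sigma f'=0$ for every $\sigma$.
For small $\eta$, the cluster $x^\sigma$ is still unisolvent for $\cQ_{m-1}$,
so $a^\sigma$ spans the vectors that annihilate $\cQ_{m-1}$ on it. On the
cluster $\sigma$ we therefore have $f'=Q_\sigma(x/h)$, where
$Q_\sigma\in\cQ_{m-1}$ has coefficients at most $C_\eta h^m$. As a polynomial
in $x$, $Q_\sigma(x/h)$ has coefficients at most $C_\eta h$. The $t_\sigma$ are
at least $1$ apart. So $\sum_\sigma Q_\sigma(x/h)\phi(t-t_\sigma,x)$ extends
$f'$, and has seminorm at most $C_\eta h$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
Let $\eta\to0$ and $h\to0$ in such a way that $C_\eta h\to0$. The entries of
$h^m\nu$ stay bounded, and bounded away from zero. The same is then true of
$f=\nu/\norm\nu$. By lemma~\ref{lem:rankone}, the quadratic form of
$h^{2m}\bA_Y$ is bounded below at $f$, and tends to zero uniformly on the unit
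vectors orthogonal to $f$. Since $\bA_Y\succeq0$,
\[
 \bA_Y/\Tr\bA_Y-ff^\top\longrightarrow0 .
\]
Complete $Y$ to a unisolvent set $\Omega$ by adding points that each increase
the rank of the Vandermonde matrix. Any vector on $\Omega$ that annihilates
$\cP$ is then supported in $Y$. So $\bA_\Omega$ is $\bA_Y$ padded with zeros.
Extend $f$ by zero, and take $k=|\Omega|-1$, which is at least $p$ because
$\nu\ne0$ annihilates $\cP$. Lemma~\ref{lem:loo} gives $Z_k=W(\Omega)\Tr\bA_Y$.
By \eqref{eq:id1},
\[
 \E\norm{f-I_\X f}^2
 =\sum_{y\in Y}\frac{(\bA_Yf)_y^2}{(\bA_Y)_{yy}\Tr\bA_Y}
 \longrightarrow|Y|\ge2^{q+1},
\]
while $\norm f=1$.
\end{proof}

\begin{remark}
The sample need not fill almost all of the ground set. Keep $k$, and replace
every point by the same number of nearby copies, each carrying the same value
of $f$. As the copies merge, the law of the sample converges to the previous
one, with the copies chosen uniformly. The lower bound therefore persists with
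$n/k$ arbitrarily large.
\end{remark}

\section{Application: convergence rates under arbitrary measures}
\label{sec:rates}

Let $\mu$ be a probability measure with bounded support in $\R^d$. Assume that
its support contains a unisolvent set of $k$ points. The continuous ensemble of
size $k$ is then well defined: it has density proportional to
$W(x_1,\dots,x_k)$ with respect to $\mu^{\otimes k}$. We write $\norm\cdot_\mu$
for the norm of $L^2(\mu)$.

\begin{theorem}\label{thm:measure}
Let $\beta>0$, $\beta\notin2\mathbb N$, and let $\X$ be this ensemble. For all
$f\in L^2(\mu)$, all $g\in\cN$, and all nonempty $S\subset\R^d$ with
$p|S|\le k$,
\[
 \E\norm{f-I_\X f}_\mu^2\le(2d)^{Cp}\bigg(\norm{f-g}_\mu^2
 +\frac{|g|^2}{k+1-p|S|}\int\dist(x,S)^\beta\dd\mu(x)\bigg).
\]
\end{theorem}
\begin{proof}
Suppose first that $\mu$ has finite support $\Omega$, and let
$\bD=\diag(\mu(\{x\})^{1/2})$. Replace $\bL$, $\bV$, $f$ and $g$ by
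$\bD\bL\bD$, $\bD\bV$, $\bD f$ and $\bD g$. This turns $\X$ into a discrete
ensemble and $\norm\cdot_\mu$ into the Euclidean norm. It leaves
$\Lambda(\bA_X)$ and $|g|_\Omega$ unchanged. So \eqref{eq:oracle} holds, by
proposition~\ref{prop:identities}.

Put $t_k=e_{k-p+1}(\lambda)/e_{k-p}(\lambda)$. Then
$\Proba(i\notin\Y)\le\min(1,t_k/\lambda_i)$. Also
$\sum_i(u_i^\top g)^2/\lambda_i=|g|_\Omega^2\le|g|^2$. Hence
\[
 \E\norm{f-\bM f}^2\le2\norm{f-g}^2+2t_k|g|^2 .
\]
Let $r=p|S|-p$. A set of $k-p+1$ indices contains at least $k+1-p|S|$ that
exceed $r$. As in \cite{GS}, this gives
$t_k\le(k+1-p|S|)^{-1}\sum_{i>r}\lambda_i$.

To bound the tail, let $\mathcal R:\cN_0\to\R^\Omega$ be the weighted
restriction map. By \eqref{eq:spectral}, the $\lambda_i$ are the squared
singular values of $(\bI-\bQ\bQ^\top)\mathcal R$. Define $\mathcal R'$ in the
same way, replacing $F(x)$ by the value at $x$ of the Taylor polynomial of
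degree $m$ at a nearest point of $S$. Its range lies in a space of piecewise
polynomials, of dimension at most $p|S|$, that contains the span of $\bQ$. So
$(\bI-\bQ\bQ^\top)\mathcal R'$ has rank at most $r$. By the Eckart--Young
theorem and \eqref{eq:holder},
\[
 \sum_{i>r}\lambda_i\le\norm{\mathcal R-\mathcal R'}_{\rm HS}^2
 \lesssim\int\dist(x,S)^\beta\dd\mu(x).
\]
With theorem~\ref{thm:upper}, this settles the finite case.

After multiplication by the normalising constant, the inequality reads
\[
 \iint W(X)\,(f(y)-I_Xf(y))^2\dd\mu^{\otimes k}(X)\dd\mu(y)
 \le\iint W(X)\,\Psi(y)\dd\mu^{\otimes k}(X)\dd\mu(y),
\]
for a function $\Psi\ge0$ that does not depend on $\mu$. The integrand on the
left is taken to be zero when $W(X)=0$. In this form the inequality holds for
every finitely supported probability measure. For general $\mu$, apply it to
the empirical measure of $N$ independent draws, and take expectations. The
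terms with distinct indices give the two integrals for $\mu$, times a factor
that tends to $1$. The other terms vanish on the left. On the right they
contribute $O(1/N)$, since $W$ is bounded and $\Psi\in L^1(\mu)$. Let
$N\to\infty$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let the support of $\mu$ be bounded and infinite, and contain a unisolvent set.
The following hold as $k\to\infty$, with constants that may depend on $d$,
$\beta$ and $\mu$.
\begin{enumerate}
\item[(i)] If the support can be covered by $O(r^{-\delta})$ balls of radius
$r$ as $r\to0$, then $\E\norm{f-I_\X f}_\mu^2=O(k^{-1-\beta/\delta})\,|f|^2$
for $f\in\cN$.
\item[(ii)] If $\mu$ has a bounded density and $0\le t\le s$, then
$\E\norm{f-I_\X f}_\mu^2=O(k^{-2t/d})\,\norm f_{H^t}^2$ for $f\in H^t(\R^d)$.
\item[(iii)] For every $f\in L^2(\mu)$, $\E\norm{f-I_\X f}_\mu^2\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
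Take for $S$ the centres of a covering by at most $k/(2p)$ balls of radius
$O(k^{-1/\delta})$. The second term in theorem~\ref{thm:measure} is then
$O(k^{-1-\beta/\delta})|g|^2$, and $\delta=d$ is always allowed. For (i), take
$g=f$. For (ii), obtain $g$ by keeping the frequencies of $f$ below $k^{1/d}$,
and note that $1+\beta/d=2s/d$. For (iii), use the density of $C_c^\infty$ in
$L^2(\mu)$.
\end{proof}

For the uniform measure on a cube, the rate in (ii) is optimal among all
randomised methods that use $k$ function values \cite{Heinrich}. The range
includes $t\le d/2$, where $f$ need not be continuous. Neither the sampler nor
the interpolant uses the value of $t$ or of $\delta$.

\section{To conclude}\label{sec:conclusion}

In a fixed dimension, the distance-power ensembles are good interpolation
designs on every ground set, whatever the admissible power. In high dimension,
the number $p$ of polynomial features governs the worst case: the constant is
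at most polynomial in $d$ for $\beta<2$, and equals
$\exp(d^{\lfloor\beta/2\rfloor+o(1)})$ for $\beta>2$.

Three questions are left open. A factor $\log d$ separates our two bounds on
$\log\Lambda(d,\beta)$. The thin-plate kernels $r^{2m}\log r$, which correspond
to even $\beta$, are not covered, because step 1 of
proposition~\ref{prop:step} needs $\theta>0$. Finally, the ground sets of
section~\ref{sec:lower} are highly structured, and we do not know which natural
assumptions on the data would make the constant polynomial in $p$.

\appendix

\section{Proof of the gluing lemma}\label{app:glue}

By scaling, we may take $r=1$. Fix a smooth $\omega\ge0$, with compact support
in $(1,2)$ and integral $1$. Put
\[
 \chi(x)=\int\omega(u)e^{-u\norm x^2}\dd u,\qquad
 \psi(x)=c\,\omega(2\norm x^d),
\]
with $c$ such that $\int\psi^2=1$. For kernels, $K\preceq K'$ means that $K'-K$
is positive semi-definite, and $K\precsim K'$ means $K\preceq(2d)^CK'$. Both
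relations are preserved under pointwise multiplication by a positive
semi-definite kernel.

The reproducing kernel of $(\cN,|\cdot|_{0,1})$ is
\[
 R(x,y)=\sum_{|\kappa|\le m}\frac{x^\kappa y^\kappa}{\kappa!^2}
 +c_\alpha\int_0^\infty t^{-1-\alpha}G_t^\circ(x,y)\dd t,\qquad
 G_t^\circ=(1-J_x)(1-J_y)G_t .
\]
We compare it with the stationary kernel
$T=\int_1^\infty t^{-1-\alpha}G_t\dd t$.

\begin{lemma}\label{lem:dominate}
$\chi(x)\chi(y)R(x,y)\precsim T(x,y)$.
\end{lemma}
\begin{proof}
For $\beta_0$ supported in $[1,3]$, write
$\tilde\beta_0(x)=\int\beta_0(u)e^{-u\norm x^2}\dd u$. Let
$H(x,y)=\int_1^3e^{-u\norm x^2-u\norm y^2}\dd u$. We use the expansion
\begin{equation}\label{eq:expand}
 G_t(x,y)=\sum_{l\ge0}\frac{(2t\,x\cdot y)^l}{l!}\,
 e^{-t\norm x^2}e^{-t\norm y^2}.
\end{equation}
Cauchy--Schwarz and \eqref{eq:expand} give, respectively,
\begin{equation}\label{eq:H}
 \tilde\beta_0(x)\tilde\beta_0(y)\preceq2\norm{\beta_0}_\infty^2H,\qquad
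 \sum_{l\ge0}\frac{(2x\cdot y)^l}{l!}\,H\preceq\int_1^3G_u\dd u\preceq CT .
\end{equation}

\emph{The polynomial part.}
Let $\Pi=\sum_{|\kappa|\le m}x^\kappa y^\kappa$. Then
$\Pi\preceq\sum_{l\le m}(x\cdot y)^l$. By \eqref{eq:H} with $\beta_0=\omega$,
$\chi(x)\chi(y)\Pi\preceq CT$.

\emph{The range $t\ge1$.}
We have $G_t^\circ\preceq2G_t+2J_xJ_yG_t$. By Cauchy--Schwarz in the spectral
representation,
\[
 J_xJ_yG_t\preceq\Big(\sum_{|\kappa|\le m}\int\xi^{2\kappa}\varphi_t\Big)\Pi
 \precsim t^m\,\Pi .
\]
Since $m<\alpha$, this range contributes $\precsim T+\Pi$ to $R$. Now
$\chi(x)\chi(y)\preceq C\int_1^3G_u\dd u$ by \eqref{eq:H}. For $u\le3$ we have
$G_uT\preceq CT$, because $G_uG_t=G_{u+t}$. Hence $\chi(x)\chi(y)T\preceq CT$.

\emph{The range $t\le1$.}
In the term $l$ of \eqref{eq:expand}, the operator $1-J_x$ replaces
$e^{-t\norm x^2}$ by
\[
 e^{-t\norm x^2}-\sum_{i<i_l}\frac{(-t\norm x^2)^i}{i!},
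\]
where $i_l$ is the least integer $i\ge0$ with $l+2i>m$. Integration by parts
shows that the product of this function with $\chi$ is $\tilde\beta_0$, for
\[
 \beta_0(u)=\omega(u-t)-\sum_{i<i_l}\frac{(-t)^i}{i!}\,\omega^{(i)}(u).
\]
By Taylor's formula, $\norm{\beta_0}_\infty\le Ct^{i_l}$. Since
$l+2i_l\ge m+1$, \eqref{eq:H} gives $\chi(x)\chi(y)G_t^\circ\preceq Ct^{m+1}T$.
This is integrable against $t^{-1-\alpha}\dd t$ on $(0,1)$, because
$\alpha<m+1$.
\end{proof}

Let $\Theta(x,y)=\int\psi(x-z)\psi(y-z)\dd z$. Its spectral density $\pi$ is a
radial Schwartz function, proportional to $|\hat\psi|^2$, with integral $1$.
The spectral density of $\Theta T$ is
\[
 v=\int_1^\infty t^{-1-\alpha}v_t\dd t,\qquad v_t=\varphi_t*\pi .
\]

\begin{lemma}\label{lem:density}
The function $v$ is bounded, and $v\lesssim w$.
\end{lemma}
\begin{proof}
Boundedness follows from $v_t\le\varphi_1(0)$. On the support of $\psi$ we have
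$1/2\le\norm x\le1$. Hence, for an integer $N$ that depends only on $\beta$,
$\Delta^N[\omega(2\norm x^d)]$ is $\lesssim1$ in absolute value. Also
$\int\omega(2\norm x^d)^2\dd x$ equals the volume of the unit ball times
$\frac12\int\omega^2$. Therefore
\[
 \int\norm\xi^{4N}\pi(\xi)\dd\xi=\norm{\Delta^N\psi}_{L^2}^2\lesssim1 .
\]
We take $4N\ge\beta+2$.

Let $a\in\{0,\beta+1\}$ and $t\ge1$. The function $v_t$ is radial and vanishes
at infinity. Integrating its radial derivative gives the first inequality below,
and $\nabla\varphi_t(\zeta)=-\zeta\varphi_t(\zeta)/2t$ gives the second:
\begin{align*}
 |\mathbb S^{d-1}|\,\norm\xi^{d+a}v_t(\xi)
 &\le\int\norm\zeta^{1+a}\norm{\nabla v_t(\zeta)}\dd\zeta\\
 &\le\iint(\norm\zeta+\norm{\zeta'})^{1+a}\,\frac{\norm\zeta}{2t}\,
 \varphi_t(\zeta)\pi(\zeta')\dd\zeta\dd\zeta'\lesssim t^{a/2}.
\end{align*}
Using the better of the two values of $a$,
\[
 |\mathbb S^{d-1}|\,\norm\xi^dv(\xi)\lesssim
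 \int_0^\infty t^{-1-\alpha}\min\big(1,(\sqrt t/\norm\xi)^{\beta+1}\big)\dd t
 =C\norm\xi^{-\beta}.
\]
Compare with \eqref{eq:w}, where $a_d\ge1/C$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:glue}]
Let $A=\int|F_z|_{z,1}^2\dd z$, and let $\nu$ be any finitely supported vector.
The reproducing property, Cauchy--Schwarz in $z$, and lemma~\ref{lem:dominate}
give
\begin{align*}
 \Big|\sum_x\nu_xF(x)\Big|^2
 &\le A\int\sum_{x,y}\nu_x\nu_y\,(\psi\chi)(x-z)\,(\psi\chi)(y-z)\,
 R(x-z,y-z)\dd z\\
 &\lesssim A\sum_{x,y}\nu_x\nu_y\,\Theta(x,y)T(x,y).
\end{align*}
So $F$ lies in the reproducing kernel Hilbert space of $\Theta T$, with squared
norm $\int|\hat F|^2/v\lesssim A$. By lemma~\ref{lem:density},
$F\in L^2(\R^d)$ and $\int|\hat F|^2/w\lesssim A$. Hence $F\in H^s(\R^d)$ and
$|F|^2\lesssim A$.
\end{proof}

\end{document}
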